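# Optimal Convergence Rates for Maximin $\Phi_p$-Efficient Designs in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximin design for a generalized linear model (GLM) protects against uncertainty in the link, the predictor and the coefficients. Li, Kang and Deng proved that their sequential algorithm converges to the optimum of a log-sum-exp surrogate on a finite set of models. We change the smoothing and obtain an explicit rate of convergence to the true maximin efficiency, for every $p\in[0,\infty]$. The rate does not depend on the size of the candidate pool or on how finely the coefficients are discretized. For a basis of $l$ functions with bounded Euclidean norm, $O(l/\delta^2)$ iterations give relative efficiency $1-\delta$ over a fixed set of links, all submodels and a whole ball of coefficients. The same number of runs suffices for an exact design. Two examples show that the order of the rate cannot be improved by any method.

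## 1. Introduction

The information that a design carries about a GLM depends on the link function, the linear predictor and the regression coefficients. When these are uncertain, one may maximize the smallest efficiency over a set of plausible models. Li, Kang and Deng (2020) discretize this set, smooth the worst case by a log-sum-exp criterion called LEA, and alternate between adding a point and optimizing the weights. Their main result, Theorem 3, says that the LEA values converge to the minimum if the candidate pool contains the optimal support. It gives no rate, and its proof takes the weight step to be exact. Its limit can also be far from maximin, as Section 2.2 shows.

For smooth local criteria, Yang, Biedermann and Tang (2013) proved convergence of such an algorithm. Schmid, Seufert and Bortz (2024) obtained an $O(1/r)$ rate after $r$ iterations, and a linear rate on finite pools. Their constants involve the curvature of the criterion and the geometry of the pool. Schmid et al. (2026) treat constrained designs, and Bredies et al. (2024) prove asymptotic linear convergence under nondegeneracy conditions. These results do not control a nonsmooth criterion uniformly over a growing set of models.

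The closest uniform bounds come from sparse approximation. Let $L$ be the total number of parameters of all the models, let $G$ bound their leverages, and let $\delta$ be the accuracy. Sparsification gives $O(L/\delta^2)$ points (Batson, Spielman and Srivastava, 2012; de Carli Silva, Harvey and Sato, 2016). See Allen-Zhu et al. (2021) for designs under one model, and Elbassioni, Makino and Najy (2022) for sequential constructions. Sampling and exponential weights give $O(G\ln L/\delta^2)$ points (Young, 1995; Tropp, 2012). On a grid of mesh $\delta$ in an $l$-dimensional ball of coefficients, the first bound is exponential in $l$ and the second is of order $l^2\ln(1/\delta)/\delta^2$. The sparsifiers of Jambulapati et al. (2024) concern the loss function of a GLM rather than its information matrices.

In this work, we group the models into clusters of radius $\rho$ and let $L$ count each cluster only once. Our main result, Theorem 3, bounds the relative loss of true maximin efficiency after $r$ iterations by
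$$O\left(\sqrt{\frac{G\max\{1,\ \ln(L/G),\ \rho^2\}}{r}}\right).$$
The constant depends only on the regularity of the GLM weight function. With one model per cluster, the result applies to every finite model set and contains both of the above bounds. With a ball of coefficients as one cluster, it gives $O(l/\delta^2)$ points, with no logarithmic factor.

The key idea is to write the GLM weight as a sum of nonnegative Gaussian averages at geometrically decreasing scales, and to give each scale its own matrix entropy. Nearby models then share the cost of smoothing. Several tools are borrowed. Dual smoothing is due to Nesterov (2005). The matrix entropy and its analysis by the Lieb–Thirring inequality follow Allen-Zhu, Liao and Orecchia (2015). Gaussian averaging is the device of PAC-Bayesian bounds (Langford and Shawe-Taylor, 2002; Oliveira, 2016), and the use of several scales is a form of chaining. The final recursion is the usual one for the method of Frank and Wolfe (1956).

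Section 2 defines the criterion. Section 3 presents the algorithm and its rate, and Section 4 gives examples, including the lower bounds. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. The Design Criterion and Its Properties

Let $\Omega$ be a compact experimental region, possibly a finite pool. A model $M=(h,g,\beta)$ has Fisher information $\mathsf I=\int w(x,M)g(x)g(x)^\top d\xi(x)$, with $w$ and $g$ continuous in $x$. Let $B$ be the Jacobian of the functions of interest, of full row rank. For $0\le p\le\infty$, $\Phi_p(\xi,M)$ is the power mean of order $p$ of the eigenvalues of $B\mathsf I^-B^\top$. It is infinite if these functions are not estimable. For a set $\mathcal M'$ of $m$ models, put
$$\operatorname{eff}(\xi,M)=\frac{\inf_{\xi'}\Phi_p(\xi',M)}{\Phi_p(\xi,M)},\qquad E(\xi)=\min_{M\in\mathcal M'}\operatorname{eff}(\xi,M),\qquad E^*=\sup_\xi E(\xi).$$
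All measures on $\Omega$ below have finite support, and $|\mu|$ denotes total mass.

### 2.1 The Smoothed Maximin Criterion

Partition $\mathcal M'$ into clusters $\mathcal M_1,\dots,\mathcal M_J$ satisfying the following condition.

**Condition A.** The basis of each $M\in\mathcal M_j$ is a subvector of one vector $g_j$ of length $l_j$, and
$$w(x,M)=w_j(x)\,v_M(x),\qquad v_M(x)=v_{jx}\big(b_M^\top z_j(x)\big).$$
Here $w_j\ge0$, $\|z_j(x)\|\le1$ and $\|b_M\|\le\rho$ in Euclidean norm. The functions $v_{jx}\in C^2(\mathbb R)$ satisfy $1\le v_{jx}\le\kappa$ and $|v_{jx}''|\le\kappa$.

Every finite model set satisfies Condition A with singleton clusters, $\rho=0$ and $\kappa=1$. Section 4.1 verifies it for balls of coefficients.

Fix a *pilot design* $\nu$ for which each $N_j=\int w_jg_jg_j^\top d\nu$ is nonsingular. Put $a_j(x)=w_j(x)^{1/2}N_j^{-1/2}g_j(x)$ and
$$G=\sup_{j,x}\|a_j(x)\|^2,\qquad L=\sum_{j=1}^Jl_j,\qquad Q=\max\{2,\ \ln(L/G),\ \kappa\rho^2\}.$$
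By the classical equivalence theorem, a pilot maximizing $\sum_j\ln\det N_j$ has $G\le L$. Often $G$ is much smaller.

Let $I(\mu)$ be the tuple of matrices $I_M(\mu)=\int v_Ma_ja_j^\top d\mu$, where $M\in\mathcal M_j$. Traces and inner products of tuples are summed over $M$, and $\mathrm{Id}$ denotes an identity matrix or a tuple of them. Note that $I(\nu)\succeq\mathrm{Id}$.

The worst-case efficiency is an *information function* of $I(\xi)$. That is, it is nonnegative, concave, nondecreasing and homogeneous of degree one on positive semidefinite tuples, and positive on definite ones (Pukelsheim, 1993, Chapters 5–6). We denote this function by $E$ too. Its polar is
$$E^\circ(Y)=\inf_{S\succ0}\langle Y,S\rangle/E(S),\qquad Y\succeq0.$$

Choose $\varepsilon>0$ and an integer $n\ge1$ with $4^n\ge\ln m$. For the layers $i=0,\dots,n$, set
$$\varepsilon_i=2^{-i-1}\varepsilon,\qquad q_i=4^iQ,\qquad s_i=4^{-i}/\kappa .$$
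Each layer and cluster has a probability measure $\pi_{ij}$, and each $M\in\mathcal M_j$ has a probability density $k_{iM}$ with respect to $\pi_{ij}$.

- For $i<n$, $\pi_{ij}=\mathcal N(0,s_i\mathrm{Id})$, and $k_{iM}$ is the density of $\mathcal N(b_M,s_i\mathrm{Id})$.
- For $i=n$, $\pi_{nj}$ is uniform on $\mathcal M_j$, and $k_{nM}$ is the density of the point mass at $M$.

For an $l\times l$ matrix $V\succeq0$, define the entropy
$$H_q(V)=\frac{q\operatorname{tr}V^{1-1/q}-l}{q-1}-\operatorname{tr}V .$$
For a tuple $Y\succeq0$, let
$$V_{ij}=L\sum_{M\in\mathcal M_j}k_{iM}Y_M,\qquad R(Y)=\frac1L\sum_{i,j}\varepsilon_i\int H_{q_i}(V_{ij})\,d\pi_{ij}.$$
Our criterion, to be minimized over nonnegative measures $\mu$, is
$$\Psi(\mu)=|\mu|+\max_{Y\succeq0}\big\{\ln E^\circ(Y)+R(Y)-\langle Y,I(\mu)\rangle\big\}.\tag{2.1}$$
The design associated with $\mu$ is $\xi_\mu=(\mu+\varepsilon\nu)/(|\mu|+\varepsilon)$.

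### 2.2 Connection to the Log-Sum-Exp Criterion

The criterion of Li, Kang and Deng is $\operatorname{LEA}(\xi)=\ln\sum_M\exp\{1/\operatorname{eff}(\xi,M)\}$. It is the maximum, over distributions on $\mathcal M'$, of the mean reciprocal efficiency plus the Shannon entropy. In (2.1), $R$ takes the place of that entropy.

Some change is needed to reach $E^*$. Take two design points and $m\ge3$ one-parameter models. Let $m-1$ models draw information only from the first point, and one model only from the second. Then $E^*=1/2$. At the LEA optimum, the reciprocal weights satisfy $t_2^2e^{t_2}=(m-1)t_1^2e^{t_1}$. Hence $e^{2t_2}\ge m-1$, and the worst-case efficiency is at most $2/\ln(m-1)$.

### 2.3 General Equivalence Theorem

Lemma 2 in the Appendix shows that the maximizer $Y$ in (2.1) is unique. Define
$$d(x,\mu)=\sum_j\sum_{M\in\mathcal M_j}v_M(x)\,a_j(x)^\top Y_Ma_j(x),\qquad D(\mu)=\max_{x\in\Omega}d(x,\mu).\tag{2.2}$$

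**Theorem 1 (General Equivalence Theorem).** *The criterion $\Psi$ is convex, and its derivative with respect to the mass at $x$ is $1-d(x,\mu)$. A measure $\mu$ minimizes $\Psi$ if and only if $d(x,\mu)\le1$ on $\Omega$, with equality on the support of $\mu$.*

## 3. A Sequential Algorithm for the Maximin Design

Call $\mu$ *balanced* if it minimizes $\Psi$ on the ray $\{c\mu:c\ge0\}$. The zero measure is balanced, as is any measure with optimal weights on a given set of points. For balanced measures, we have a stopping rule in terms of the true efficiency.

**Theorem 2 (A Lower Bound on the Maximin Efficiency).** *If $\mu$ is balanced, then $E(\xi_\mu)/E^*\ge e^{-2\varepsilon}/D(\mu)$.*

**Algorithm 1.** Start from a balanced $\mu^{(0)}$, for example zero. For $r=1,2,\dots$:

1. Find a maximizer $x_r$ of $d(x,\mu^{(r-1)})$.
2. On the initial points and $x_1,\dots,x_r$, choose a balanced $\mu^{(r)}$ such that
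$$\Psi(\mu^{(r)})\le\min_{\alpha\ge0}\Psi(\mu^{(r-1)}+\alpha\delta_{x_r}).$$
3. Report $\xi^{(r)}=\xi_{\mu^{(r)}}$.

Optimal weights satisfy Step 2, but they are not required. A line search in $\alpha$ followed by a rescaling is enough.

### 3.1 Convergence of the Algorithm

**Theorem 3 (Rate of Convergence).** *Under Condition A, for every $p\in[0,\infty]$, every $\varepsilon>0$ and every $r\ge1$,*
$$\ln\frac{E^*}{E(\xi^{(r)})}\le2\varepsilon+\frac{1512\,\kappa^2GQ}{\varepsilon r}.$$
*In particular, put $\Delta_r=\kappa\sqrt{GQ/r}$. The choice $\varepsilon=28\Delta_r$ gives*
$$E(\xi^{(r)})\ge e^{-110\Delta_r}E^*.\tag{3.1}$$

The bound does not involve the number of models in a cluster, the size of the pool or the starting measure. The maximin design may be singular or not unique.

The proofs use only that $E$ is an information function. They therefore also give a rate for the objective of Li, Kang and Deng. For a level $t\ge\min\operatorname{LEA}$, replace $E$ by
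$$E_t(\xi)=\sup\Big\{c>0:\sum_Me^{c/\operatorname{eff}(\xi,M)}\le e^t\Big\},\qquad \sup\emptyset=0.$$
This function is homogeneous with convex upper level sets, so it is an information function. Its optimum is at least one. Then (3.1), with the inequality $\sum y_M^c\le(\sum y_M)^c$ for $c\ge1$, gives $\operatorname{LEA}(\xi^{(r)})\le e^{110\Delta_r}t$.

### 3.2 An Equal-Weight Procedure

Rounding the weights of $\xi^{(r)}$ may lose efficiency, and the pilot may have many points. A variant avoids both problems. Given a target $0<E_0\le E^*$, such as an efficiency reached by Algorithm 1, put
$$F_0(\mu)=\max\big\{R(Y)-\langle Y,I(\mu)\rangle:\ Y\succeq0,\ E^\circ(Y)\ge1/E_0\big\}.\tag{3.2}$$

**Algorithm 2.** Start from $\mu=0$. Repeat $T$ times: compute (2.2) from the maximizer in (3.2), and add mass $1/T$ at a point where it is largest.

**Theorem 4 (Exact Designs).** *Under Condition A, for every $N$ with $\Delta_N<1/130$, two applications of Algorithm 2 produce an exact design $\xi_N$ with $N$ runs such that*
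$$E(\xi_N)\ge(1-130\Delta_N)E_0 .$$

Taking $E_0=E^*$ shows that $O(\kappa^2GQ/\delta^2)$ runs always suffice for relative efficiency $1-\delta$.

## 4. Examples

### 4.1 Uncertain Links, Predictors and Coefficients

Consider models with a common link, whose weight is a function $w(\eta)$ of the linear predictor. Pad the coefficients of submodels with zeros. Suppose that $\|g_j\|\le1$, $\|\beta-\beta_j\|\le\rho$ and $|(\beta-\beta_j)^\top g_j|\le\tau$. One may always take $\tau=\rho$. Write $\eta_j(x)=\beta_j^\top g_j(x)$, and let $\Lambda$ bound the first two derivatives of $\ln w$ within distance $\tau+1$ of these values. For logistic and Poisson log-linear regression, $\Lambda=1$ works everywhere.

Let $\chi$ be the odd function equal to $t$ on $[0,\tau]$ and to $\tau+\tanh(t-\tau)$ beyond. Differentiating twice shows that Condition A holds with $z_j=g_j$, $b_M=\beta-\beta_j$ and
$$w_j(x)=e^{-\Lambda(\tau+1)}w(\eta_j(x)),\qquad v_{jx}(t)=\frac{w(\eta_j(x)+\chi(t))}{w_j(x)},\qquad\kappa=(1+\Lambda)^2e^{2\Lambda(\tau+1)}.$$

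**Corollary 1.** *Let $g$ consist of $l$ linearly independent functions with $\|g(x)\|\le1$. Let $\mathcal H$ be a finite set of links with positive weight functions in $C^2(\mathbb R)$. Let $\mathcal M$ be any set of models with link in $\mathcal H$, basis a subvector of $g$, and $\|\beta\|\le\rho$. For each link and basis, let the functions of interest be fixed and linear.*

*Then Algorithm 1, run on a sufficiently fine finite subset of $\mathcal M$, reaches $1-\delta$ times the maximin efficiency over all of $\mathcal M$ within $Cl/\delta^2$ iterations. An exact design with at most $Cl/\delta^2$ runs does the same. The constant $C$ depends only on $\mathcal H$ and $\rho$.*

### 4.2 Sharpness of the Rate

The next result bounds every design with few support points, however it is computed. Thus both $G\rho^2$ and $G\ln(L/G)$ are needed.

**Theorem 5 (Lower Bounds).**

*(a) Let $l\ge8$ be even, $\rho\ge3$ and $r\le l^2/32$. There is a Poisson regression problem with $p=\infty$, one cluster of radius $\rho$, $G=L=l$ and $\kappa$ an absolute constant, in which every design with at most $r$ points satisfies*
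$$E^*/E(\xi)\ge1+\min\Big\{\frac14,\ \frac1{24}\sqrt{\frac{G\rho^2}{r}}\Big\}.$$

*(b) Let $c\ge1$ be an integer, let $k$ be a sufficiently large even integer, and let $c\ln k\le r\le c\sqrt k$. There is a problem with $L=ck$ one-parameter models and $c\le G\le4c$ in which, for every $p$, every design with at most $r$ points satisfies*
$$E^*/E(\xi)\ge1+\frac1{180}\sqrt{\frac{G\ln(L/G)}r}.$$

Part (b) adapts the random set systems of Klein and Young (2015).

## 5. Discussion

We have replaced convergence to a surrogate optimum by convergence to the maximin value, at a rate of optimal worst-case order. The rate is unaffected by refining the coefficient grid.

Three limitations remain. First, our bounds count iterations and design points, not arithmetic operations. Evaluating $\Psi$ requires a concave maximization with one matrix per model, and Gaussian integrals when $\rho>0$. Second, we have not optimized the constants, and $\kappa$ can be exponential in the range of the linear predictor. Smaller clusters reduce $\kappa$ but may increase $G$ and $L$. Third, the lower bounds hold in the stated ranges of $r$, and Theorem 5(a) concerns E-optimality. They do not exclude faster eventual convergence on a fixed problem, or better dependence on $l$ for D-optimality.

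## Appendix

The polar $E^\circ$ is concave, upper semicontinuous, homogeneous and nondecreasing. Its definition and the monotonicity of $E$ give
$$E(S)E^\circ(Y)\le\langle Y,S\rangle\qquad(S,Y\succeq0).\tag{A.1}$$
If $S\succ0$, a supergradient $Y_S$ of $E$ at $S$ satisfies, by homogeneity,
$$Y_S\succeq0,\qquad E^\circ(Y_S)=1,\qquad\langle Y_S,S\rangle=E(S).\tag{A.2}$$

**Lemma 1.** *For all $i$ and $M\in\mathcal M_j$, we have $\int k_{iM}^{1+1/q_i}d\pi_{ij}\le e$. For each $x$ and $j$, there are functions $u_{ij}$, not depending on $M$, such that*
$$v_M(x)=\sum_{i=0}^n\int k_{iM}u_{ij}\,d\pi_{ij}\qquad(M\in\mathcal M_j).\tag{A.3}$$
*They satisfy $0\le u_{ij}\le c_i$, where $c_0=\kappa$ and $c_i=4^{1-i}$ for $i\ge1$.*

*Proof.* Put $t=1+1/q_i\le3/2$. For $i<n$, the moment is $\exp\{t(t-1)\|b_M\|^2/(2s_i)\}$. This is at most $e$, because $\rho^2/s_i\le q_i$. For $i=n$, the moment is $|\mathcal M_j|^{1/q_n}\le e$.

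Write $v=v_{jx}$, and let $\Gamma_s$ denote convolution with $\mathcal N(0,s)$. Taylor's theorem gives $|v-\Gamma_sv|\le\kappa s/2$. Define
$$f_0=v-\tfrac12,\qquad f_i=v-\Gamma_{3s_i}v+\tfrac32\,4^{-i}\quad(0<i<n),\qquad f_n=v-\Gamma_{s_{n-1}}v+2\cdot4^{-n}.$$
Then $0\le f_i\le c_i$. Since $4s_i=s_{i-1}$ and the added constants sum to zero, telescoping gives
$$v=\sum_{i<n}\Gamma_{s_i}f_i+f_n.$$
With $z=z_j(x)$, set $u_{ij}(\omega)=(\Gamma_{s_i(1-\|z\|^2)}f_i)(\omega^\top z)$ for $i<n$, and $u_{nj}(M)=f_n(b_M^\top z)$. Under $\mathcal N(b_M,s_i\mathrm{Id})$, the variable $\omega^\top z$ has mean $b_M^\top z$ and variance $s_i\|z\|^2$. So for $i<n$ the $i$th integral in (A.3) equals $(\Gamma_{s_i}f_i)(b_M^\top z)$, and (A.3) follows. ∎

To treat both algorithms together, let $A(Y)$ be either $\ln E^\circ(Y)$ or the function equal to $0$ on $\{E^\circ\ge1/E_0\}$ and $-\infty$ elsewhere. In both cases $A$ is concave, upper semicontinuous, nondecreasing and finite somewhere, and it grows at most logarithmically. Put
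$$F(S)=\sup_{Y\succeq0}\{A(Y)+R(Y)-\langle Y,S\rangle\}.$$

**Lemma 2.** *We have $-\varepsilon(1+\operatorname{tr}Y)\le R(Y)\le0$. For $S\succeq0$, the supremum is attained at a unique $Y$, this $Y$ is positive definite, and $F$ is differentiable at $S$ with gradient $-Y$.*

*Proof.* For $V\succeq0$, $Z\succ0$ and $q\ge2$,
$$H_q(V)\le\operatorname{tr}V(Z-\mathrm{Id})+\frac{\operatorname{tr}Z^{1-q}-l}{q-1},\tag{A.4}$$
with equality when $V=Z^{-q}$. Indeed, the right side is convex in $Z$ with gradient $V-Z^{-q}$. This proves (A.4) for $V\succ0$, and continuity gives the rest.

Taking $Z=\mathrm{Id}$ gives $H_q\le0$. Also $H_q(V)\ge-l-\operatorname{tr}V$. The bounds on $R$ follow, since each $k_{iM}$ integrates to one and $\sum_i\varepsilon_i\le\varepsilon$.

By Jensen's inequality, the fractional powers in $R$ grow sublinearly in $Y$. The linear part of $R$ is at most $-(\varepsilon/2)\operatorname{tr}Y$. Hence $F$ is finite near $S$ and the supremum is attained. Layer $n$ is strictly concave in $Y$, so the maximizer is unique.

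Suppose that some block $Y_M$ of the maximizer is singular, and add $t\,\mathrm{Id}$ to it. Neither $A$ nor any of the fractional traces decreases. Layer $n$ gains at least a positive multiple of $t^{1-1/q_n}$, while the linear terms lose $O(t)$. For small $t$, this contradicts maximality.

Finally, the subgradients of $F$ at $S$ are the negatives of the maximizers, and a convex function with a unique subgradient is differentiable there (Rockafellar, 1970, Theorems 23.5 and 25.1). ∎

**Lemma 3.** *Let $Y$ be the maximizer at $S\succeq0$, and suppose that $d=\langle Y,I(\delta_x)\rangle\ge1$. Put $K=252\kappa^2GQ/\varepsilon$. For every $\alpha\ge0$,*
$$F(S+\alpha I(\delta_x))\le F(S)-\alpha d+\tfrac12K\alpha^2d^{3/2}.$$

*Proof.* For a family $Z=(Z_{ij})$ of positive definite matrix functions, define
$$U_M(Z)=\sum_i\varepsilon_i\int k_{iM}(Z_{ij}-\mathrm{Id})\,d\pi_{ij},\qquad P(Z)=\frac1L\sum_{i,j}\varepsilon_i\int\frac{\operatorname{tr}Z_{ij}^{1-q_i}-l_j}{q_i-1}\,d\pi_{ij}.$$
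Whenever these are finite, (A.4) gives
$$R(Y')\le\langle Y',U(Z)\rangle+P(Z)\qquad\text{for all }Y'\succeq0.\tag{A.5}$$

*Step 1: reduction to the change in $P$.* Take $Z_{ij}=V_{ij}^{-1/q_i}$, with $V_{ij}$ formed from $Y$. Since $V_{ij}\succeq Lk_{iM}Y_M$ and $Y_M\succ0$, we have $k_{iM}\|Z_{ij}\|\le Ck_{iM}^{1-1/q_i}$, uniformly near $Y$. Also $\operatorname{tr}Z_{ij}^{1-q_i}=\operatorname{tr}V_{ij}^{1-1/q_i}$ is integrable. Thus the integrals are finite, and we may differentiate under them to get $\nabla R(Y)=U(Z)$. Equality holds in (A.5) at $Y'=Y$. By the first-order condition for $Y$, it also maximizes the concave function $A(Y')+\langle Y',U(Z)-S\rangle$, and the maximum is $F(S)-P(Z)$.

Write $a_j=a_j(x)$, and put
$$Z'_{ij}=Z_{ij}+(\alpha/\varepsilon_i)\,u_{ij}\,a_ja_j^\top .$$
By (A.3), $U(Z')=U(Z)+\alpha I(\delta_x)$. Applying (A.5) with $Z'$ therefore gives
$$F(S+\alpha I(\delta_x))\le F(S)+P(Z')-P(Z).\tag{A.6}$$

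*Step 2: a rank-one estimate.* The Lieb–Thirring inequality states that $\operatorname{tr}(X^{1/2}WX^{1/2})^t\le\operatorname{tr}X^tW^t$ for $X,W\succeq0$ and $t\ge1$ (Araki, 1990). For a matrix $Z\succ0$ and a vector $b\ne0$, put $\ell=b^\top Z^{-1}b$. Take $X=Z^{-1}$, $W=(\mathrm{Id}+Z^{-1/2}bb^\top Z^{-1/2})^{-1}$ and $t=q-1$. This yields
$$\frac{\operatorname{tr}(Z+bb^\top)^{1-q}-\operatorname{tr}Z^{1-q}}{q-1}\le-\frac{1-(1+\ell)^{1-q}}{(q-1)\ell}\,b^\top Z^{-q}b\le-\Big(1-\frac{q\ell}2\Big)b^\top Z^{-q}b .$$

Let $y_M=a_j^\top Y_Ma_j$ and $y_{ij}=\sum_{M\in\mathcal M_j}k_{iM}y_M$, so that $a_j^\top Z_{ij}^{-q_i}a_j=Ly_{ij}$. Hölder's inequality in an eigenbasis of $Z_{ij}$, together with $q_i\ge\ln(L/G)$, gives
$$a_j^\top Z_{ij}^{-1}a_j\le G^{1-1/q_i}(Ly_{ij})^{1/q_i}\le eG\,y_{ij}^{1/q_i}.$$
Consequently,
$$P(Z')-P(Z)\le-\alpha\sum_{i,j}\int u_{ij}y_{ij}\,d\pi_{ij}+\frac{\alpha^2eG}2\sum_i\frac{q_ic_i^2}{\varepsilon_i}\sum_j\int y_{ij}^{1+1/q_i}d\pi_{ij}.$$

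*Step 3: summing the layers.* The first sum equals $\sum_Mv_M(x)y_M=d$, by (A.3). Since $v_M\ge1$, we have $\sum_My_M\le d$. Jensen's inequality and the moment bound of Lemma 1 give
$$\sum_j\int y_{ij}^{1+1/q_i}d\pi_{ij}\le e\sum_j\Big(\sum_{M\in\mathcal M_j}y_M\Big)^{1+1/q_i}\le e\,d^{3/2}.$$
Finally, whatever the value of $n$,
$$\sum_i\frac{q_ic_i^2}{\varepsilon_i}\le\frac Q\varepsilon\Big(2\kappa^2+32\sum_{i\ge1}2^{-i}\Big)\le\frac{34\kappa^2Q}\varepsilon .$$
As $34e^2<252$, the lemma follows from (A.6). ∎

**Proof of Theorem 1.** With $A=\ln E^\circ$, we have $\Psi(\mu)=|\mu|+F(I(\mu))$. This is a supremum of affine functions of $\mu$, and Lemma 2 gives its derivative. The stated condition is the first-order condition for a convex function over nonnegative measures. ∎

**Proof of Theorem 2.** Let $S=I(\mu+\varepsilon\nu)\succeq I(\mu)+\varepsilon\,\mathrm{Id}$. Insert $Y=Y_S/E(S)$ in (2.1). By (A.2) and Lemma 2,
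$$\Psi(\mu)\ge|\mu|-\varepsilon-1-\ln E(S).$$
Here $E(S)=(|\mu|+\varepsilon)E(\xi_\mu)$. Thus $\Psi(\mu)\to\infty$ as $|\mu|\to\infty$, so the minima in Algorithm 1 exist. Using $\ln t\le t-1$, we also get
$$-\ln E(\xi_\mu)\le\Psi(\mu)+2\varepsilon.\tag{A.7}$$

Let $\xi$ be any design with $E(\xi)>0$, and let $c>0$. From $R\le0$ and (A.1),
$$\Psi(c\xi)\le c-1-\ln c-\ln E(\xi).$$
A balanced $\mu$ has $\int(1-d(x,\mu))\,d\mu=0$, so convexity gives $\Psi(c\xi)\ge\Psi(\mu)+c(1-D(\mu))$. Take $c=1/D(\mu)$ and optimize over $\xi$ to obtain
$$\Psi(\mu)+\ln E^*\le\ln D(\mu).\tag{A.8}$$
Combining (A.7) and (A.8) proves the theorem. ∎

**Proof of Theorem 3.** Put $e_r=\Psi(\mu^{(r)})+\ln E^*$, which is nonincreasing in $r$. Suppose that $e_r>0$, and write $D=D(\mu^{(r)})=e^t$. By (A.8), $t\ge e_r$. Lemma 3 with $\alpha=(D-1)/(KD^{3/2})$ gives
$$e_r-e_{r+1}\ge\frac{(D-1)^2}{2KD^{3/2}}=\frac{(e^{t/4}-e^{-3t/4})^2}{2K}.$$
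The function $e^{t/4}-e^{-3t/4}$ vanishes at zero. Its derivative is $\frac34(e^{t/4}/3)+\frac14(3e^{-3t/4})$, which is at least $3^{-1/2}$ by the arithmetic–geometric mean inequality. Hence
$$e_r-e_{r+1}\ge e_r^2/(6K).$$
As long as $e_{r+1}>0$, this implies $1/e_{r+1}\ge1/e_r+1/(6K)$. Therefore $e_r\le6K/r$ for every $r\ge1$. Now (A.7) gives the first assertion, and $56+1512/28=110$ gives (3.1). ∎

**Proof of Theorem 4.** At each step of Algorithm 2, (A.1) shows that the largest value $d$ of (2.2) is at least $E^*E^\circ(Y)\ge1$. By Lemma 3, adding mass $1/(Td)$ at the chosen point lowers $F_0$ by at least $1/T-K/(2T^2)$. Adding mass $1/T$ lowers it at least as much, since $F_0$ is nonincreasing. As $F_0(0)\le0$, the final measure satisfies $F_0(\mu)\le-1+K/(2T)$.

With $S=I(\mu)+\varepsilon\,\mathrm{Id}$, inserting $Y_S/E_0$ in (3.2) gives $F_0(\mu)\ge-\varepsilon-E(S)/E_0$. Thus
$$E(I(\mu)+\varepsilon\,\mathrm{Id})\ge\Big(1-\varepsilon-\frac K{2T}\Big)E_0.\tag{A.9}$$

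Write $\Delta=\Delta_N$, $T_1=\lceil64\Delta N\rceil$ and $T_2=N-T_1$. Since $\Delta N=\kappa^2GQ/\Delta$ and $G\ge1$, we have $2016\,GQ\le T_1\le65\Delta N\le N/2$.

First, apply Algorithm 2 to the $J$ matrices $\int a_ja_j^\top d\mu$, treated as singleton clusters. Use their smallest eigenvalue as the information function. The pilot attains the value one, so we may take target one, $\varepsilon=1/4$ and $T=T_1$. Here $K\le1008\,GQ$. By (A.9), the output $\mu_1$ satisfies $\int a_ja_j^\top d\mu_1\succeq\mathrm{Id}/4$ for all $j$. Hence $I(\mu_1)\succeq\mathrm{Id}/4$.

Second, apply Algorithm 2 to the original problem with $\varepsilon=16\Delta$ and $T=T_2$. For its output $\mu_2$, the right side of (A.9) is at least $(1-32\Delta)E_0$.

The design $\xi_N=(T_1\mu_1+T_2\mu_2)/N$ has $N$ runs. Since $T_1/4\ge\varepsilon T_2$,
$$I(\xi_N)\succeq(T_2/N)\big(I(\mu_2)+\varepsilon\,\mathrm{Id}\big).$$
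Therefore $E(\xi_N)\ge(1-65\Delta)(1-32\Delta)E_0\ge(1-130\Delta)E_0$. ∎

**Proof of Corollary 1.** Use one cluster per link, with $\beta_j=0$ and $\tau=\rho$ in Section 4.1. Each $w_j$ is then constant. Take as pilot the D-optimal design for linear regression on $g$. This gives $G=l$ and $L\le|\mathcal H|l$, so $\kappa$ and $Q$ are bounded in terms of $\mathcal H$ and $\rho$.

Taylor expansion at $t\pm1$ shows that $|v_{jx}'(t)|\le\kappa$. Consider two models with the same link and basis, whose coefficients are within distance $\gamma$. Their weights agree within a factor $e^{\kappa\gamma}$, so their efficiencies agree within a factor $e^{2\kappa\gamma}$ at every design.

Let $\mathcal M'\subset\mathcal M$ contain a finite $\gamma$-net for each link and basis, with $\gamma=\delta/(4\kappa)$. Its maximin value is at least that of $\mathcal M$. The worst-case efficiency of any design $\xi$ over $\mathcal M$ is at least $e^{-\delta/2}E(\xi)$. Theorems 3 and 4, at accuracy $\delta/2$, complete the proof. ∎

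**Proof of Theorem 5.** *(a)* Put $a=l/2$, and let $\mathbf e_1,\dots,\mathbf e_a$ be the coordinate vectors of $\mathbb R^a$. Take $g(x)=x$ on
$$\Omega=\{(\pm\mathbf e_s,\mathbf e_t):1\le s,t\le a\},$$
and call $s$ the row and $t$ the column of a point. The first $a$ coefficients are of interest. Set
$$k=\lfloor2r/a\rfloor,\qquad\theta=\min\{1/2,\ (\rho/12)\sqrt{l/r}\},$$
so that $2k+2\le a$.

The models have $\beta=(0,\dots,0,\ln\zeta_1,\dots,\ln\zeta_a)$. Here $\zeta$ has one entry $3/2$, one entry $1/2$, either no or $k$ pairs of entries $1\pm\theta$, and all other entries one, in any order. Since $|\ln\zeta_t|\le2|\zeta_t-1|$,
$$2\|\beta\|^2\le16k\theta^2+4\le4\rho^2/9+4\le\rho^2 .$$
After rescaling $g$ by $1/\sqrt2$, Section 4.1 applies with $\tau=\Lambda=1$. The linear D-optimal pilot gives $G=l$.

Let $\lambda_{st}$ be the mass in row $s$ and column $t$. The information for the coefficients of interest is at most $\operatorname{diag}(\sum_t\lambda_{st}\zeta_t)$, with equality for designs symmetric in the sign. The locally optimal smallest eigenvalue is therefore $3/(2a)$, and
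$$\operatorname{eff}(\xi,M)\le\frac{2a}3\min_s\sum_t\lambda_{st}\zeta_t .$$
Each $\zeta$ has mean one, so the uniform design shows that $E^*\ge2/3$.

Let $\lambda_s$ be the mass of row $s$. Placing $3/2$ on its lightest column and $1/2$ on its heaviest gives $\lambda_s\ge3E(\xi)/(2a)$. At least half of the rows contain at most $k$ support points. For such a row, place $1-\theta$ on all its occupied columns, which gives $\lambda_s\ge3(1+\theta)E(\xi)/(2a)$. Summing over the rows yields $1\ge\frac32(1+\theta/2)E(\xi)$. This proves (a).

*(b)* Put
$$t=\lfloor(\ln k)/20\rfloor,\qquad b=\lceil2r/(ct)\rceil,\qquad\theta=\frac1{2\sqrt b},\qquad N=\lceil512\,b\ln(2k)\rceil.$$
For large $k$, we have $b\le\sqrt k$ and $\theta\ge\frac1{22}\sqrt{c\ln k/r}$.

Let $\sigma$ be uniform on $\{\pm1\}^N$, and let $\lambda$ be a probability vector with at most $tb$ nonzero entries. Split its support into $t$ groups of size at most $b$. Consider a group with weight vector $\lambda'$. The Paley–Zygmund inequality, applied to the square of its signed sum, and symmetry show that this sum is at most $-\|\lambda'\|_2/2\le-\theta\|\lambda'\|_1$ with probability at least $3/32$. By independence,
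$$\Pr(\lambda^\top\sigma\le-\theta)\ge(3/32)^t\ge k^{-1/8}.$$

The net theorem of Blumer et al. (1989) states that $O((N/\gamma)\ln(2/\gamma))$ independent draws hit every halfspace of $\mathbb R^N$ of probability at least $\gamma$, with probability at least $3/4$. For large $k$, it applies to $k/2$ draws of $\sigma$ with $\gamma=k^{-1/8}$. By Hoeffding's inequality, with probability at least $1/2$ all the draws have coordinate mean within $\theta/8$ of zero. Fix draws with both properties. Their positive and negative coordinates define $k$ subsets of $\{1,\dots,N\}$.

Let $\Omega$ consist of $c$ disjoint copies of $\{1,\dots,N\}$. For each subset in each copy, take the model whose only basis function is the indicator of that subset, with $\beta=0$. Its efficiency is the mass of the subset, for every $p$. The uniform design gives $E^*\ge(1-\theta/8)/(2c)$, and as a pilot it gives $c\le G\le4c$.

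The subsets come in complementary pairs, so every copy has mass at least $2E(\xi)$. At least half of the copies contain at most $2r/c\le tb$ support points. Each of these has a subset carrying at most a fraction $(1-\theta)/2$ of its mass, so its mass is at least $2(1+\theta)E(\xi)$. Summing over the copies gives
$$E^*/E(\xi)\ge(1-\theta/8)(1+\theta/2)\ge1+\theta/4 .$$
Since $G\ln(L/G)\le4c\ln k$, part (b) follows. ∎
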